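\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage{fullpage}

\def\E{\mathbb{E}}
\def\moo{\{-1,1\}}
\def\En{\mathcal{E}}
\def\Reg{\mathcal{R}}
\def\Jun{\mathcal{J}}
\def\bq{\mathbf{q}}
\def\op{\mathrm{op}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{MCMC Majority Is Stablest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Majority is Stablest theorem says that, for independent voters, no balanced
rule in which every voter has small influence withstands noise noticeably better
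than majority. We prove its counterpart for correlated voters.

The votes are drawn from a binary Markov random field with bounded degree and
bounded interactions, whose Glauber dynamics has a constant spectral gap under
every pinning. The noise consists of running the dynamics for time $t$. We show
that every balanced function with small influences has stability at most
$\frac{2}{\pi}\arcsin(e^{-\lambda t})+o(1)$, where $\lambda$ is the spectral gap.

For ferromagnetic Ising models on vertex-transitive graphs the bound is sharp. It
is approached by the rule that runs the Gibbs sampler from the ballots and follows
the sign of the expected margin. Majority itself is optimal if and only if the
degree is at most two. In particular, on tori of dimension at least two, majority
is not stablest at any finite temperature above the critical one.
\end{abstract}

\section{Introduction}

Noise stability measures how likely the outcome of a vote is to survive a random
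change in the ballots. For independent voters the most stable rules are known, and
this knowledge has been important in social choice and in the hardness of
approximation. Real voters are affected by their neighbors. In this paper we find
the limit on noise stability when the votes form a Markov random field (MRF) at
high temperature.

\subsection{Noise Stability Under the Uniform Distribution}

Let $x$ be uniform on $\moo^n$, and obtain $y$ by resampling each bit with
probability $1-\rho$. \citet{KKMO} conjectured, and \citet{MOO} proved, that every
balanced $f:\moo^n\to[-1,1]$ with small influences satisfies
\[ \E[f(x)f(y)]\le\tfrac{2}{\pi}\arcsin\rho+o(1). \]
Majority attains this value. The proof replaces the bits by Gaussians one at a
time and then applies an inequality of \citet{Borell}. Independence is used in
every replacement. \medskip

\noindent{\bf Question 1:} {\em Is there a Majority is Stablest theorem, with a
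sharp constant, for correlated voters?}

\subsection{Markov Random Fields}

In an MRF, the law of each vote given all the others depends only on its neighbors
in a graph. \citet{KM} proposed a way to do harmonic analysis in this setting. They
define noise by running the Gibbs sampler, and they use its eigenvectors in place
of the Fourier basis. These eigenvectors have no closed form. Their idea is to
reach them by applying powers of the transition matrix to simple functions, which
can be done by simulating the chain. They use this idea for agnostic learning. It
also suggests an extremal problem, which they do not consider. \medskip

\noindent{\bf Question 2:} {\em Under the Gibbs sampler of an Ising model, is
majority the stablest rule with small influences? If not, what is?} \medskip

To the best of our knowledge, both questions were open for the Ising model on the
square lattice, even with arbitrarily weak interactions.

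\subsection{Our Contributions}

We answer Question~1 for binary MRFs of bounded degree that satisfy a standard
mixing condition, and Question~2 for the vertex-transitive ferromagnets among them.
There are three obstacles.
\begin{enumerate}
\item[(a)] There are no independent coordinates to replace. On an expander one
cannot even cut the graph into blocks with small boundaries.
\item[(b)] The eigenvectors are unknown, and their products need not be
eigenvectors.
\item[(c)] A comparison with a product measure loses constant factors, and the
question is about the constant.
\end{enumerate}

\noindent{\bf A Gaussian Bound}: Theorem~\ref{thm:upper} shows that the bound of
\citet{MOO} holds with $\rho=e^{-\lambda t}$, where $\lambda$ is the spectral gap
of the Glauber dynamics and $t$ is the time for which it runs. The theorem applies
to pairs of functions with arbitrary means. It needs no symmetry and no bound on
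the growth of the graph. \medskip

\noindent{\bf MCMC Majority}: Let $M(x)=\sum_v x_v$ be the margin, and let $P_T$ be
the transition operator for time $T$. We call $\sign(P_TM)$ the \emph{MCMC
majority}. It is the threshold of a single feature of the kind introduced by
\citet{KM}. Theorem~\ref{thm:sharp} shows that on a vertex-transitive ferromagnet it
comes arbitrarily close to the bound, with $T$ independent of the number of voters.
Ordinary majority falls short by a constant once the degree is at least three.
\medskip

\noindent{\bf Gaussian Coordinates}: The proofs rest on a class of \emph{regular}
polynomials. Applying the generator of the chain to a regular polynomial gives
another one, so the power method never leaves the class. We use this to show that
regular polynomials evolve as a Gaussian process. We also show that the
noise-stable part of any function is essentially a function of a few regular
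polynomials and a few spins. The correlations of the Gaussian process are at most
$e^{-\lambda t}$ by the definition of $\lambda$. The sharp constant therefore
appears without any eigenvector being computed. \medskip

\noindent{\bf Disjoint Sets of Spins}: In Section~\ref{sec:static} the same
argument bounds the correlation between functions of two disjoint sets of spins in
a single sample.

\subsection{Related Work}

\citet{Mossel10} extended the theorem to products of correlated spaces, and
\citet{Mossel20} weakened small influences to resilience, a notion that we adopt.
\citet{FKMW} proved the theorem on the slice, using its symmetry. \citet{KLMM}
began the study of influences for MRFs of bounded degree, with correlated voters as
a motivation, and proved analogues of the KKL and Talagrand inequalities.

The closest recent work is that of \citet{CGMV}. Under the mixing condition used
here, they show that stable functions are close to low-degree polynomials. They
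also show that the eigenvalues of the dynamics match those of the cube up to
constant factors. Lemma~\ref{lem:low} is a qualitative form of their approximation
theorem. We include a proof based on the recursion of \citet{AL}.

Regular polynomials and Lemma~\ref{lem:decomp} are modeled on the eigenregular
decomposition of Gaussian polynomials by \citet{DS}. That a small Hessian leads to
a normal limit is the principle behind the second-order Poincar\'e inequalities of
\citet{Chatterjee}. Gaussian limits for sums of spins under lattice dynamics go
back to \citet{HS}. We pass from the generator to the semigroup by the method of
analytic vectors \citep{Nelson}.

\section{Preliminaries}

Let $(V,E)$ be a graph on $n$ vertices, and let $N_v$ consist of $v$ and its
neighbors. Let $\mu$ be a positive distribution on $\moo^V$. Expectations, inner
products and $L^r$ norms refer to $\mu$, and $\|\cdot\|$ is the $L^2$ norm. The
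Euclidean norm is $|\cdot|$, and the Frobenius norm of a matrix is $\|\cdot\|_F$.
Let $\E_v$ denote conditional expectation given all spins except $x_v$, and put
$m_v=\E_v[x_v]$. We call $\mu$ an MRF if each $m_v$ depends only on the neighbors
of $v$.

Every function on $\moo^V$ is a multilinear polynomial. We write $\partial_v$ for
the derivative in $x_v$, $\partial_S=\prod_{v\in S}\partial_v$ and $\nabla
F=(\partial_vF)_v$. Thus $\partial_v^2=0$. Flipping $x_v$ changes $F$ by
$-2x_v\partial_vF$, and so
\begin{equation}\label{eq:product}
\partial_v(FF')=(\partial_vF)F'+F(\partial_vF')-2x_v(\partial_vF)(\partial_vF').
\end{equation}

\subsection{Glauber Dynamics}

The Glauber dynamics, or Gibbs sampler, resamples each spin at rate one from its
conditional law. Its generator and Dirichlet form are
\[ L=\sum_v(\E_v-I)=\sum_v(m_v-x_v)\partial_v,\qquad
\En(F,F')=-\ip{F}{LF'}=\sum_v\E\big[(1-m_v^2)\,\partial_vF\,\partial_vF'\big]. \]
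The \emph{energy} of $F$ is $\En(F)=\En(F,F)=\sum_v\|F-\E_vF\|^2$. We write
$P_t=e^{tL}$, and $(X^t)_{t\ge0}$ for the stationary chain. The spectral gap
$\lambda$ is the smallest positive eigenvalue of $-L$. Testing on a single spin
gives $\lambda\le1$.

\begin{definition}[Admissible Field]
An MRF is $(\Delta,b,\kappa)$-admissible if its graph has maximum degree at most
$\Delta$, if $|m_v|\le1-b$ for every $v$, where $b>0$, and if for all $F$ and all
$U\subseteq V$,
\begin{equation}\label{eq:pinned}
\big\|F-\E[F\mid x_{V\setminus U}]\big\|^2\le\kappa\sum_{v\in U}\|F-\E_vF\|^2 .
\end{equation}
\end{definition}

Condition~\eqref{eq:pinned} says that the gap is at least $1/\kappa$ however the
spins outside $U$ are fixed. It is the pinned Poincar\'e condition of \citet{CGMV}.
For an admissible field we have $\lambda\ge1/\kappa$ and
\begin{equation}\label{eq:poincare}
b\|\nabla F\|^2\le\En(F)\le\|\nabla F\|^2,\qquad
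\|F\|^2\le|\E F|^2+\kappa\|\nabla F\|^2 .
\end{equation}
Summing over components extends these inequalities to vector-valued $F$.

\subsection{Ising Model}

The ferromagnetic Ising model at inverse temperature $\beta>0$, with no external
field, is $\mu(x)\propto\exp(\beta\sum_{uv\in E}x_ux_v)$. Here
$m_v=\tanh(\beta\sum_{u\sim v}x_u)$, and $P_t$ maps increasing functions to
increasing functions.

Pinning a spin deletes its vertex and adds a field at its neighbors. Hence
\eqref{eq:pinned} follows from a bound on the gap that is uniform over induced
subgraphs and bounded fields. \citet{MS} prove such a bound when
$(\Delta-1)\tanh\beta<1$. \citet{BD} prove one in terms of $\beta\Delta$ and the
susceptibility $\max_u\sum_v\E[x_ux_v]$. In particular, cycles are admissible at
every $\beta$, and tori of fixed dimension are admissible for every $\beta$ below
the critical value. In both cases the parameters do not depend on $n$.

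\section{Stability and Influence}

\noindent{\bf Stability}: We put $\Stab_t(f)=\E[f(X^0)f(X^t)]=\ip{f}{P_tf}$. For
$f$ with values $\pm1$, the quantity $(1-\Stab_t(f))/2$ is the noise sensitivity of
\citet{KM}, in continuous time. \medskip

\noindent{\bf Influence and Resilience}: The influence of $v$ is
$\Inf_v(f)=\|\partial_vf\|^2$. We call $f$ \emph{$K$-resilient} if
$|\Cov(f,\phi)|\le1/K$ for every $\phi$ with values in $[-1,1]$ that depends on at
most $K$ spins. Resilience is the weaker requirement, as the next lemma shows. Its
proof is in Appendix~\ref{app:clt}.

\begin{lemma}\label{lem:res}
For all $\Delta,b,\kappa,K$ there is $\tau>0$ such that, in every
$(\Delta,b,\kappa)$-admissible field, every $f$ with $|f|\le1$ and
$\max_v\Inf_v(f)\le\tau$ is $K$-resilient.
\end{lemma}

\noindent{\bf Gaussian Stability}: Let $\Phi$ be the normal distribution function.
For standard normals $\xi,\xi'$ with correlation $\rho\in[0,1]$, let
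\[ \Lambda_\rho(a,a')=\Pr[\xi\le\Phi^{-1}(a),\ \xi'\le\Phi^{-1}(a')]. \]
This function is continuous in $(\rho,a,a')$ and $1$-Lipschitz in each of $a$ and
$a'$. Sheppard's formula gives $\E[\sign\xi\,\sign\xi']=\frac2\pi\arcsin\rho$.

Let $G,G'$ be jointly Gaussian standard vectors with $\E[G_iG'_j]=\rho\,\delta_{ij}$.
The inequality of \citet{Borell} (see also \citealp{MN}) states that for measurable
$\Psi,\Psi'$ with values in $[0,1]$,
\begin{equation}\label{eq:borell}
\E[\Psi(G)\Psi'(G')]\le\Lambda_\rho\big(\E\Psi(G),\E\Psi'(G')\big).
\end{equation}
The inequality extends to any jointly Gaussian pair in which linear functions of
$G$ and of $G'$ have correlation at most $\rho$. Indeed, after linear changes of
variables and padding, the pair consists of independent coordinate pairs with
correlations $\rho_i\in[0,\rho]$. Each $G'_i$ is then $\rho_i/\rho$ times a
$\rho$-correlated copy of $G_i$, plus independent noise. Averaging $\Psi'$ over
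this noise reduces to the case above. (If $\rho=0$, the vectors are independent.)

\section{Stability Bounds using the Gibbs Sampler}\label{sec:main}

We first recall the uniform case. We then construct Gaussian coordinates for an
admissible field and use them to prove matching upper and lower bounds.

\subsection{The Boolean Cube}

Under the uniform distribution $m_v=0$, and the parity of a set $S$ is an
eigenvector of $-L$ with eigenvalue $|S|$. Thus $\lambda=1$, and $P_t$ is the usual
noise operator with $\rho=e^{-t}$. The margin has two relevant properties: it is
asymptotically Gaussian, and it is a slowest eigenvector. In an Ising model it
keeps the first property and usually loses the second.

\subsection{Representing Stable Functions by Gaussians}

The first step is to pass to polynomials of low degree.

\begin{lemma}\label{lem:low}
For all $\kappa$ and $\eta>0$ there is $k$ with the following property. If $\mu$
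satisfies \eqref{eq:pinned} and $h$ depends only on $x_A$, then the orthogonal
projection $p$ of $h$ onto polynomials of degree at most $k$ in $x_A$ satisfies
$\|h-p\|\le\eta\big(\|h\|+\En(h)^{1/2}\big)$.
\end{lemma}

The remaining steps use compactness. Fix a sequence of
$(\Delta,b,\kappa)$-admissible fields and a nonprincipal ultrafilter on its index
set. Unless we say otherwise, limits are taken along the ultrafilter. Every bounded
sequence of numbers then converges, as does every tight sequence of laws on a
Euclidean space.

We suppress the index. Thus a \emph{site} is a sequence of vertices, and a function
is a sequence of functions of bounded norm. It is a \emph{bounded polynomial} if its
degree is also bounded, and a \emph{junta} if it depends on a bounded number of
sites. Closures are taken in the seminorm $\lim\|\cdot\|$.

For a polynomial $q$, let $H_q(x)$ be the matrix with entries
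$\partial_S\partial_Tq(x)$, where $S$ and $T$ range over nonempty subsets of $V$.
The entry is zero if $S$ and $T$ intersect.

\begin{definition}[Regular Polynomial]
A bounded polynomial $q$ is regular if $\E q=0$ and
\[ \E\|H_q\|_{\op}+\E\max_v|\partial_vq|\to0 . \]
We write $\Reg$ for the closure of the linear space of regular polynomials.
\end{definition}

For example, when $n\to\infty$, the centered versions of $M/\sqrt n$ and
$\sum_{uv\in E}x_ux_v/\sqrt n$ are regular. Those of $x_v$ and $M^2/n$ are not.
The next lemma says that single spins and products account for all failures of
regularity.

\begin{lemma}\label{lem:decomp}
Let $p$ be a bounded polynomial in $x_A$ and let $\eta>0$. There are a finite list
$Z$ of sites in $A$, a finite list $\bq$ of regular polynomials in $x_A$, and a
fixed real polynomial $\Theta$, such that $\lim\|p-\Theta(x_Z,\bq)\|\le\eta$.
\end{lemma}

Our main technical result describes how regular polynomials evolve.

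\begin{proposition}\label{prop:clt}
Let $t\ge0$. Then $P_t\Reg\subseteq\Reg$. Furthermore, let $Z,Z'$ be finite lists of
sites and let $\bq,\bq'$ be finite lists from $\Reg$. Then
\[ \big(X^0_Z,\ X^t_{Z'},\ \bq(X^0),\ \bq'(X^t)\big)\to(Y,Y',G,G') \]
in law, where $(G,G')$ is a centered Gaussian vector independent of $(Y,Y')$. Its
covariance matrix is the limit of that of $(\bq(X^0),\bq'(X^t))$.
\end{proposition}

These three statements are proved in Appendix~\ref{app:main}.

\subsection{The Upper Bound}

We can now replace a resilient function by a function of Gaussian coordinates.

\begin{lemma}\label{lem:replace}
Let $f$ and $h$ depend only on $x_A$. Suppose that $h$ has bounded energy, that $f$
takes values in $[0,1]$, and that $\Cov(f,\phi)\to0$ for every junta $\phi$. Let
$a=\lim\E f$ and $\eta>0$. There are $Z,\bq$ as in Lemma~\ref{lem:decomp} and a
fixed continuous $\Psi$ with values in $[0,1]$ such that
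\[ \lim|\ip{f-\Psi(x_Z,\bq)}{h}|\le\eta,\qquad
\E\big|\E[\Psi(Y,G)\mid Y]-a\big|\le\eta, \]
where $(Y,G)$ has the limiting law of $(x_Z,\bq)$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:low} and~\ref{lem:decomp} give $Z,\bq,\Theta$ with
$\lim\|h-\Theta(x_Z,\bq)\|\le\eta/2$. Let $(\zeta,Y,G)$ have the limiting law of
$(f,x_Z,\bq)$, and put $\Psi_0=\E[\zeta\mid Y,G]\in[0,1]$. The hypothesis on $f$
gives $\E[\Psi_0\mid Y]=a$. The function $\Theta(x_Z,\bq)$ is bounded in $L^2$,
hence uniformly integrable. For continuous $\Psi$ with values in $[0,1]$ we
therefore have
\[ \lim\ip{f-\Psi(x_Z,\bq)}{\Theta(x_Z,\bq)}=\E[(\zeta-\Psi)\Theta]
=\E[(\Psi_0-\Psi)\Theta]. \]
Choose $\Psi$ close enough to $\Psi_0$ in $L^2$. Since $|f-\Psi|\le1$, both claims
follow.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $\Delta,b,\kappa$ and $t,\epsilon>0$ there is $K$ such that the following
holds in every $(\Delta,b,\kappa)$-admissible field. If $f,g:\moo^V\to[0,1]$ are
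$K$-resilient, then
\[ \E[f(X^0)g(X^t)]\le\Lambda_{e^{-\lambda t}}(\E f,\E g)+\epsilon . \]
In particular, there is $\tau=\tau(\Delta,b,\kappa,t,\epsilon)>0$ such that every
$f:\moo^V\to[-1,1]$ with $\E f=0$ and $\max_v\Inf_v(f)\le\tau$ satisfies
\[ \Stab_t(f)\le\tfrac2\pi\arcsin(e^{-\lambda t})+\epsilon . \]
\end{theorem}

\begin{proof}
Suppose that there is a counterexample for every $K$, and consider the sequence of
these counterexamples. Put $a=\lim\E f$, $a'=\lim\E g$ and $\rho=\lim e^{-\lambda
t}$, and let $\eta=\epsilon/5$. Every assignment to $k$ spins has probability at
least $(b/2)^k$, so juntas are uniformly bounded. Hence $f$ and $g$ have vanishing
covariance with every junta.

By the spectral theorem, $\En(P_tF)\le\|F\|^2/t$ for every $F$. Apply
Lemma~\ref{lem:replace} to $f$ with $h=P_tg$, and let $F=\Psi(x_Z,\bq)$ be the
result. Apply it again to $g$ with $h=P_tF$, and let $F'=\Psi'(x_{Z'},\bq')$ be the
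result. By reversibility and Proposition~\ref{prop:clt},
\[ \lim\ip{f}{P_tg}\le\lim\ip{F}{P_tF'}+2\eta=\E[\Psi(Y,G)\Psi'(Y',G')]+2\eta . \]
Linear combinations $q$ of $\bq$ and $q'$ of $\bq'$ have mean zero, so
\begin{equation}\label{eq:corr}
|\ip{q}{P_tq'}|\le e^{-\lambda t}\|q\|\,\|q'\| .
\end{equation}
Thus linear functions of $G$ and $G'$ have correlation at most $\rho$. Since
$(G,G')$ is independent of $(Y,Y')$, we may apply \eqref{eq:borell} conditionally
on $(Y,Y')$. This gives
\[ \E[\Psi(Y,G)\Psi'(Y',G')]\le\E\,\Lambda_\rho\big(\E[\Psi\mid Y],\E[\Psi'\mid
Y']\big)\le\Lambda_\rho(a,a')+2\eta . \]
So $\lim\ip{f}{P_tg}<\Lambda_\rho(a,a')+\epsilon$, which is a contradiction. The
last statement follows by applying the first to $(1+f)/2$ with error $\epsilon/4$,
using Lemma~\ref{lem:res}.
\end{proof}

\subsection{MCMC Majority}

Let $f_T=\sign(P_TM)$, with $\sign(0)=1$, so that $f_0$ is majority. Applying $P_T$
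to $M$ is the power method. We show that $M$ has constant correlation with a
slowest eigenvector, so the method converges in a time independent of $n$. This is
the property that \citet{KM} ask of a ``useful basis''.

\begin{theorem}\label{thm:sharp}
Fix $\beta,t>0$. Take a sequence of vertex-transitive graphs of degree $d$, with
$n\to\infty$, whose Ising models are admissible with common parameters. Put
$\Stab^*_t=\frac2\pi\arcsin(e^{-\lambda t})$. The following hold, with ordinary
limits.
\begin{enumerate}
\item[(i)] For each $T\ge0$ we have $\E f_T\to0$ and $\max_v\Inf_v(f_T)\to0$.
Moreover,
\[ \lim_{T\to\infty}\limsup_{n\to\infty}|\Stab_t(f_T)-\Stab_t^*|=0 . \]
\item[(ii)] If $d\le2$, then $\Stab_t(f_0)-\Stab_t^*\to0$.
\item[(iii)] If $d\ge3$, then $\limsup_{n\to\infty}(\Stab_t(f_0)-\Stab_t^*)<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Positive constants $c,C$ do not depend on $n$ or $T$. We use the estimates for
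polynomials in Lemma~\ref{lem:poly} of the appendix. Note that $\E M=0$ and
$\|M\|^2\le\kappa n$.

We first choose an eigenvector, following \citet{Nacu}. Increasing functions span
all functions, so some increasing $F$ has a nonzero projection on the eigenspace of
$\lambda$. This projection is $\lim_{s\to\infty}e^{\lambda s}P_s(F-\E F)$, which is
increasing. Its average over the automorphisms of the graph is increasing and
nonconstant. Normalizing gives an invariant increasing $\nu$ with $L\nu=-\lambda\nu$
and $\|\nu\|=1$. The norms of $\partial_v\nu$ do not depend on $v$, and
$\|\partial_v\nu\|^2\le1/(bn)$.

Lemma~\ref{lem:low} gives $p$ of bounded degree with $\|p\|\le1$ and
$\ip{\nu}{p}\ge1/2$. Fix a vertex $o$. By H\"older's inequality and
Lemma~\ref{lem:poly},
\[ \frac{1}{2\kappa}\le\En(\nu,p)\le\sum_v\|\partial_v\nu\|_{4/3}\|\partial_vp\|_4
\le C\sqrt n\,\|\partial_o\nu\|_1^{1/2}\|\partial_o\nu\|^{1/2}. \]
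Hence $\|\partial_o\nu\|_1\ge c/\sqrt n$. Since $\partial_v\nu\ge0$,
\begin{equation}\label{eq:overlap}
\lambda\ip{\nu}{M}=\En(\nu,M)\ge bn\|\partial_o\nu\|_1\ge c\sqrt n .
\end{equation}

Let $\sigma$ be the spectral measure of $M/\|M\|$ for $-L$. It is supported on
$[\lambda,\infty)$, and by \eqref{eq:overlap} it has an atom of mass at least $c$ at
$\lambda$. Put $\omega(s)=\int e^{-su}d\sigma(u)$, $q_T=P_TM/\|P_TM\|$ and
$r_T=\ip{q_T}{P_tq_T}$. Since $\omega$ is log-convex, for $T>0$ we have
\begin{equation}\label{eq:power}
e^{-\lambda t}\ge r_T=\frac{\omega(2T+t)}{\omega(2T)}\ge\omega(2T)^{t/(2T)}\ge
c^{\,t/(2T)}e^{-\lambda t}.
\end{equation}
The polynomial $M/\sqrt n$ is regular and $\|P_TM\|\ge ce^{-T}\sqrt n$, so
$q_T\in\Reg$ along every nonprincipal ultrafilter. By Proposition~\ref{prop:clt},
$q_T$ is asymptotically standard normal and
\[ \Stab_t(f_T)-\tfrac2\pi\arcsin r_T\to0 . \]
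In particular $\E f_T\to0$. Since $q_T$ is invariant and $\En(P_TM)\le n$, we have
$\|\partial_vq_T\|^2\le Ce^{2T}/n$. Therefore
$\Inf_v(f_T)\le\Pr[|q_T|\le2|\partial_vq_T|]\to0$. Together with \eqref{eq:power}
this proves (i).

If $d\le2$, then $m_v$ is a fixed multiple of $\sum_{u\sim v}x_u$, so $M$ is an
eigenvector. By \eqref{eq:overlap} its eigenvalue is $\lambda$. Thus
$r_0=e^{-\lambda t}$, which proves (ii).

Let $d\ge3$. The function $\tanh(\beta(y_1+\dots+y_d))$ on $\moo^d$ is odd and
symmetric. It is not linear, because $\tanh(\beta d)/d<\tanh(\beta(d-2))/(d-2)$. So
it has degree $\ell\ge3$, and its coefficients of degree $\ell$ share a value
$\gamma\ne0$. For $|S|=\ell$, the coefficient of $\prod_{u\in S}x_u$ in
$(L+\lambda)M=\sum_vm_v-(1-\lambda)M$ is $\gamma$ times the number of common
neighbors of $S$. The squares of these coefficients sum to at least $\gamma^2n$.
Lemma~\ref{lem:poly}(a) now gives
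\[ \int(u-\lambda)^2d\sigma=\frac{\|(L+\lambda)M\|^2}{\|M\|^2}\ge c,\qquad
\int(u-\lambda)^4d\sigma\le\frac{\|L^2M\|^2}{\|M\|^2}\le C. \]
By the Paley--Zygmund inequality, $\sigma([\lambda+c,\infty))\ge c$ for a smaller
$c$. Hence $r_0\le e^{-\lambda t}-ce^{-t}(1-e^{-ct})$, which proves (iii).
\end{proof}

For example, on the cycle majority is stablest at every temperature, with
$\lambda=1-\tanh2\beta$.

\subsection{Discussion}

\noindent{\bf Evaluating the Rule}: To estimate $P_TM(x)$, average the final margin
over $R$ independent runs of the chain started at $x$. The root mean square error
is at most $\|M\|/\sqrt R\le Ce^T\|P_TM\|/\sqrt R$. Since $q_T$ is asymptotically
normal, a constant $R$ gives the value of $f_T$ with probability $1-\epsilon$ over
the ballots and the simulation, for large $n$. The rule thus costs $O(n)$ spin
updates. \medskip

\noindent{\bf Fields Without Symmetry}: In general the slowest eigenvector may live
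on a few vertices, and Theorem~\ref{thm:upper} need not be tight. The proof still
identifies the optimum along any admissible sequence with $n\to\infty$. Let
$\rho_*$ be the supremum of $\lim\ip{q}{P_tq}$ over regular $q$ of norm one. As
$P_t$ is positive semidefinite, \eqref{eq:corr} holds in the limit with $\rho_*$ in
place of $e^{-\lambda t}$. The resulting bound $\frac2\pi\arcsin\rho_*$ is
approached by the functions $\sign(q)$, whose means and influences vanish by
Proposition~\ref{prop:clt}. \medskip

\noindent{\bf Limitations}: Compactness gives no explicit bound on $K$ or $\tau$.
We do not treat hard constraints, larger alphabets or unbounded degrees. Pinnings
enter Theorem~\ref{thm:upper} only through Lemma~\ref{lem:low}, and we do not know
whether the ordinary spectral gap suffices there.

\section{Disjoint Sets of Spins}\label{sec:static}

In this section there is no dynamics in the statement. Two parties see disjoint
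parts of one sample and try to agree on a bit. The \emph{maximal correlation} of
$A,A'\subseteq V$ is the largest correlation between a real function of $x_A$ and
a real function of $x_{A'}$.

\begin{theorem}\label{thm:static}
For all $\Delta,b,\kappa$ and $\epsilon>0$ there is $K$ such that the following
holds in every $(\Delta,b,\kappa)$-admissible field. Let $A,A'$ be disjoint
nonempty sets with maximal correlation $\rho$. If $f(x_A)$ and $g(x_{A'})$ are
$K$-resilient and take values in $[0,1]$, then
$\E[fg]\le\Lambda_\rho(\E f,\E g)+\epsilon$.
\end{theorem}

\begin{proof}
We claim that $h=\E[g\mid x_A]$ has bounded energy for every function $g$ of
$x_{A'}$ with values in $[0,1]$. Fix $x_A$, and let $\mu'$ be the conditional law of
the other spins. Flipping $v\in A$ multiplies $\mu'$ by a density $\psi_v$
proportional to $(1-x_vm_v)/(1+x_vm_v)$. This density is at most $4/b^2$ and
depends only on the spins in $N_v$. Since $g$ does not depend on $x_v$, we have
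$2|\partial_vh|=|\Cov_{\mu'}(g,\psi_v)|$. Each free spin affects at most $\Delta$
of the $\psi_v$. So \eqref{eq:pinned} gives $\Var_{\mu'}(\sum_vy_v\psi_v)\le C$ for
every unit vector $y$. By Cauchy--Schwarz, $|\nabla h|^2\le C$, which proves the
claim. The same holds with $A$ and $A'$ exchanged.

Now take a sequence of counterexamples as in the proof of Theorem~\ref{thm:upper}.
Apply Lemma~\ref{lem:replace} on $A$ to $f$ and $\E[g\mid x_A]$, obtaining $F$.
Then apply it on $A'$ to $g$ and $\E[F\mid x_{A'}]$. The lists $\bq$ and $\bq'$
depend only on $x_A$ and $x_{A'}$ respectively, so their linear combinations have
correlation at most $\rho$. Proposition~\ref{prop:clt} with $t=0$ and
\eqref{eq:borell} give a contradiction as before.
\end{proof}

\begin{remark}
For the Ising model on a perfect matching between $A$ and $A'$,
Theorem~\ref{thm:static} is the classical Majority is Stablest theorem in
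qualitative form.
\end{remark}

\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

Constants $C$ may depend on $\Delta,b,\kappa$ and on the degrees of the polynomials
involved. They never depend on $n$.

\subsection{Proof of Lemma~\ref{lem:low}}

\begin{proof}
In this proof $n=|A|$, and all sets are subsets of $A$. Fix $\delta\in(0,1/3)$ and
let $k\ge2\kappa/\delta$. We may assume $n>k$, since otherwise $p=h$. Put $g=h-p$
and $g_S=\E[g\mid x_S]$. Let $a_i$ be the average of $\|g_S\|^2$ over $|S|=i$. The
$a_i$ are nondecreasing, and $a_i=0$ for $i\le k$.

Let $1\le i<n$. For $|U|=i+1$, put $\bar g_U=\frac1{i+1}\sum_{v\in U}g_{U-v}$. The
average of $\ip{g_U}{\bar g_U}$ is $a_i$. Writing $\bar a$ for the average of
$\|\bar g_U\|^2$, we get $a_i^2\le a_{i+1}\bar a$.

To bound $\bar a$, take $|R|=i-1$ and write $g_{R+u}=g_R+d_u$ for $u\notin R$. Then
$\ip{g_{R+u}}{g_{R+v}}=\|g_R\|^2+\ip{d_u}{d_v}$. Each $d_u$ depends only on
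$x_{R+u}$ and has mean zero given $x_R$. So \eqref{eq:pinned} gives
\[ \sum_{u\ne v}\ip{d_u}{d_v}\le\Big\|\sum_ud_u\Big\|^2\le\kappa\sum_u\|d_u\|^2 . \]
The average of $\|d_u\|^2$ over $R$ and $u$ is $a_i-a_{i-1}$. Therefore
\[ \bar a\le\frac{a_i}{i+1}+\frac{i}{i+1}\Big(a_{i-1}+\frac{\kappa}{n-i}(a_i-a_{i-1})\Big). \]
When $a_i>0$, put $\theta_i=i(1-a_{i-1}/a_i)$. The two bounds on $\bar a$ combine
to give
\[ \theta_{i+1}\ge\Big(1-\frac{\kappa}{n-i}\Big)\theta_i . \]

Let $\ell=\lceil\delta n\rceil$, so that $\ell\ge2\kappa$ and $2\ell\le3\delta n$.
At the first $i$ with $a_i>0$ we have $\theta_i=i>k$. Hence $\theta_i\ge
ke^{-2\kappa/\delta}$ whenever $a_i>0$ and $i\le n-\ell$. It follows that
$a_{i-1}\le a_i\exp(-ke^{-2\kappa/\delta}/n)$ for all $1\le i\le n-\ell$, and so
\[ a_{n-2\ell}\le\exp(-\delta ke^{-2\kappa/\delta})\|g\|^2 . \]
For every $S$ we have $\|g\|^2=\ip{g}{h}=\ip{g_S}{h}+\ip{g}{h-\E[h\mid x_S]}$.
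Average over $|S|=n-2\ell$ and apply \eqref{eq:pinned} to the second term. This
gives
\[ \|g\|^2\le a_{n-2\ell}^{1/2}\|h\|+\|g\|\big(3\delta\kappa\,\En(h)\big)^{1/2}. \]
Choose $\delta$ small and then $k$ large.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decomp}}

We begin with estimates that hold in a single field.

\begin{lemma}\label{lem:poly}
Let $p$ have degree at most $k$ and take values in a Euclidean space. Then:
\begin{enumerate}
\item[(a)] $Lp$ has degree at most $k+\Delta$, $\|Lp\|\le(\Delta+1)k\|p\|$, and
$\sum_S\|\partial_Sp\|^2\le C\|p\|^2$.
\item[(b)] $\|p\|^2\le C\sum_S|\E\partial_Sp|^2$.
\item[(c)] $\|p\|_r\le C_r\|p\|$ for every $r<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on the degree is clear from the formula for $L$. Partition $V$ into
$\Delta+1$ independent sets, and let $U$ be one of them. Given the spins outside
$U$, the spins in $U$ are independent. Under this conditional law,
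$\sum_{v\in U}(I-\E_v)$ has orthogonal eigenvectors $\prod_{v\in S}(x_v-m_v)$,
$S\subseteq U$, with eigenvalues $|S|$. Only sets with $|S|\le k$ occur in $p$.
Summing over the parts gives the bound on $\|Lp\|$. By \eqref{eq:poincare},
$\|\nabla p\|\le C\|p\|$. Applying this repeatedly, to $\nabla p$ and its
gradients, completes (a). Iterating the last inequality in \eqref{eq:poincare}
gives (b).

For (c), \eqref{eq:product} gives $\big|\nabla|p|^2\big|^2\le8|p|^2|\nabla
p|^2+8|\nabla p|^4$. Applying \eqref{eq:poincare} to $|p|^2$, we get
\[ \|p\|_4^4\le\|p\|^4+8\kappa\|p\|_4^2\|\nabla p\|_4^2+8\kappa\|\nabla p\|_4^4 . \]
By induction on $k$, $\|\nabla p\|_4\le C\|\nabla p\|\le C\|p\|$. Hence
$\|p\|_4\le C\|p\|$. Higher moments follow by applying this to
$|p|^2,|p|^4,\dots$.
\end{proof}

We return to sequences. Call a random variable \emph{tame} if it is bounded in
every $L^r$, $r<\infty$, and \emph{negligible} if it tends to zero in every such
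$L^r$. A tame variable that tends to zero in $L^1$ is negligible, and so is the
product of a tame variable and a negligible one. For a bounded polynomial $q$, let
\[ J^2=\sum_S(\partial_Sq)^2,\qquad J_v^2=\sum_{S\ni v}(\partial_Sq)^2 . \]
By Lemma~\ref{lem:poly}, $J$ is tame, and hence so is $\|H_q\|_F\le CJ$. The row
$\{v\}$ of $H_q$ shows that $J_v\le|\partial_vq|+\|H_q\|_\op$. Thus $\|H_q\|_\op$
and $\max_vJ_v$ are negligible when $q$ is regular.

Regularity can be checked on expected derivatives.

\begin{lemma}\label{lem:crit}
Let $q$ be a bounded polynomial with $\E q=0$. If $\|\E H_q\|_\op\to0$ and
$\max_v|\E\partial_vq|\to0$, then $q$ is regular.
\end{lemma}

\begin{proof}
Let $H^{i,j}$ be the block of $H_q$ with $|S|=i$ and $|T|=j$. It vanishes when
$i+j$ exceeds the degree. We show by downward induction on $i+j$ that its operator
norm is negligible.

Write $H=H^{i,j}$ and $\Sigma=HH^\top$. Form $Q$ by stacking the matrices
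$\partial_vH$ vertically, and $Q'$ by placing them side by side. Apart from zero
rows, $Q$ consists of $i+1$ copies of each row of $H^{i+1,j}$. So $\|Q\|_\op$ is
negligible by induction, and likewise $\|Q'\|_\op$. For a unit vector $y$,
\eqref{eq:poincare} gives
\[ y^\top(\E\Sigma)y=\E|H^\top y|^2\le\|\E H\|_\op^2+\kappa\,\E\|Q'\|_\op^2 . \]
Hence $\|\E\Sigma\|_\op\to0$. As $\E\Sigma$ is positive semidefinite with bounded
trace, $\|\E\Sigma\|_F\to0$. Next, by \eqref{eq:product},
\[ \sum_v\|\partial_v\Sigma\|_F^2\le C\|QH^\top\|_F^2
+C\sum_v\|\partial_vH(\partial_vH)^\top\|_F^2
\le C\|Q\|_\op^2\big(\|H\|_F^2+\|Q\|_F^2\big), \]
which is negligible. So \eqref{eq:poincare} gives
$\E\|H\|_\op^4\le\E\|\Sigma\|_F^2\to0$, and the induction is complete.

Finally, $\|\partial_vq\|^2\le|\E\partial_vq|^2+\kappa\E\|H_q\|_\op^2\to0$
uniformly in $v$. By Lemma~\ref{lem:poly},
\[ \E\max_v|\partial_vq|^4\le\sum_v\|\partial_vq\|_4^4\le
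C\|\nabla q\|^2\max_v\|\partial_vq\|^2\to0 .\qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
We use induction on the degree $k$ of $p$. We prove in addition that
$\Theta(x_Z,\bq)$ can be taken to have degree at most $k$ in $x$. For $k=0$, take
$\Theta=\lim p$.

Let $k\ge1$. For an array $\alpha=(\alpha_S)$ indexed by the $k$-subsets of $A$,
let $[\alpha]$ be the polynomial in $x_A$ with $\E\partial_S[\alpha]=\alpha_S$ for
$|S|=k$, and $\E\partial_S[\alpha]=0$ for all other $S$. This is the classical
Appell polynomial. It exists because the conditions form a triangular system. It
has degree at most $k$, its coefficients of degree $k$ are $\alpha$, and
$\|[\alpha]\|\le C|\alpha|$ by Lemma~\ref{lem:poly}(b).

Bounded sequences of such arrays, modulo those that tend to zero, form a Hilbert
space $\mathcal H_k$, the ultraproduct. Call an element \emph{split} in the
following cases. For $k=1$, it is the coordinate vector of a site. For $k\ge2$, it
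has the form
\[ (y\odot y')_U=\sum_{S\subseteq U,\,|S|=i}y_S\,y'_{U\setminus S},\qquad
y\in\mathcal H_i,\quad y'\in\mathcal H_{k-i},\quad 1\le i<k . \]
A split element is the array of degree-$k$ coefficients of $x_v$ or of $[y][y']$,
respectively.

The degree-$k$ coefficients of $p$ form an element of $\mathcal H_k$, by
Lemma~\ref{lem:poly}(a). Let $\alpha$ be its component orthogonal to all split
elements. We claim that $[\alpha]$ is regular. If $k=1$, then $H_{[\alpha]}=0$, and
testing against a site that maximizes $|\alpha_v|$ gives $\max_v|\alpha_v|\to0$. If
$k\ge2$, then $\E\nabla[\alpha]=0$, and only the blocks $(i,k-i)$ of
$\E H_{[\alpha]}$ are nonzero. Let $y,y'$ be top singular vectors of such a block.
Its operator norm is then $\ip{\alpha}{y\odot y'}$, which tends to zero. In both
cases Lemma~\ref{lem:crit} proves the claim.

The other component is a limit of finite combinations of split elements. So for
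every $\eta'>0$ we can write
\[ p=[\alpha]+p_1+[\alpha']+p_2,\qquad\lim|\alpha'|\le\eta' . \]
Here $p_1$ is a finite linear combination of spins (if $k=1$) or of products
$[y][y']$, and $p_2$ has degree less than $k$. By Lemma~\ref{lem:poly}(c), $p_1$ has
bounded norm, and hence so does $p_2$. Apply the induction hypothesis to $p_2$ and
to all the factors $[y],[y']$. The approximations do not increase degrees, so
Lemma~\ref{lem:poly}(c) makes them accurate in $L^4$ as well. The products are
therefore approximated arbitrarily well in $L^2$, with degree at most $k$. Since
$\lim\|[\alpha']\|\le C\eta'$, the lemma follows.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:clt} and Lemma~\ref{lem:res}}\label{app:clt}

We first show that the generator preserves regularity.

\begin{lemma}\label{lem:closed}
If $q$ is regular, then so is $Lq$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:poly}, $Lq$ is a bounded polynomial, say of degree at most $k$,
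and it has mean zero. We verify the hypotheses of Lemma~\ref{lem:crit}. Put
$B_U=\partial_ULq-L\partial_Uq$. Stationarity gives $\E\partial_ULq=\E B_U$.

The coefficient $m_v-x_v$ in $L$ is bounded and depends only on the spins in $N_v$.
By \eqref{eq:product},
\begin{equation}\label{eq:comm}
B_U=\sum_{v:\,N_v\cap U\ne\emptyset}\ \ \sum_{R:\,v\in R\subseteq N_v}
\gamma_{v,\,U\cap N_v,\,R}(x)\;\partial_R\,\partial_{U\setminus N_v}q,
\end{equation}
where the functions $\gamma$ depend only on the indicated data and satisfy
$|\gamma|\le C$. In particular $|B_{\{u\}}|\le C\max_vJ_v$, so
$\max_u|\E\partial_uLq|\to0$.

Now fix $x$, and let $y,y'$ be unit vectors indexed by nonempty sets of size at
most $k$. It suffices to prove that
\begin{equation}\label{eq:bilinear}
\Big|\sum_{S\cap T=\emptyset}y_S\,y'_T\,B_{S\cup T}\Big|\le
C\big(\|H_q\|_\op+\max_vJ_v\big).
\end{equation}
Expand the left side by \eqref{eq:comm}. Let $y^v$ be the restriction of $y$ to the
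sets that meet $N_v$, and define $y'^v$ in the same way. Then $\sum_v|y^v|^2\le C$
and $\sum_v|y'^v|^2\le C$.

Consider first the terms in which both $S$ and $T$ meet $N_v$. Each is at most
$C|y_S||y'_T||\partial_Oq|$ for a set $O\ni v$ of bounded size with $S,T\subseteq
O\cup N_v$. Given $v$ and $O$ there are at most $C$ such terms. By Cauchy--Schwarz
their total is at most
\begin{equation}\label{eq:both}
C\sum_v|y^v|\,|y'^v|\,J_v\le C\max_vJ_v .
\end{equation}

Consider next the terms in which $S$ meets $N_v$ and $T$ does not. Such a term
equals
\[ y_S\,\gamma_{v,\,S\cap N_v,\,R}\;(\partial_{S'}\partial_Tq)\;y'_T,\qquad
S'=R\cup(S\setminus N_v). \]
For $T$ disjoint from $N_v$, this expression vanishes when $T$ meets $S$, so the
condition $S\cap T=\emptyset$ can be dropped. Now extend the sum to all nonempty
$T$. The added terms have $T$ meeting $N_v$, and the nonzero ones obey
\eqref{eq:both} with $O=S'\cup T$. The extended sum is $z^\top H_qy'$, where
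$z_{S'}$ is the sum of $y_S\gamma_{v,S\cap N_v,R}$ over the triples $(v,R,S)$ that
produce $S'$. Each $S$ occurs in at most $C$ triples. Each $S'$ comes from at most
$C$ triples, because $v\in S'$ and $S\subseteq S'\cup N_v$. Hence $|z|\le C$, and
the extended sum is at most $C\|H_q\|_\op$ in absolute value.

The terms in which only $T$ meets $N_v$ are symmetric. This proves
\eqref{eq:bilinear}.
\end{proof}

On functions of a regular polynomial, $L$ acts like a diffusion with a constant
diffusion coefficient. From here on $i=\sqrt{-1}$.

\begin{lemma}\label{lem:chain}
If $q$ is regular and $\phi$ is a junta, then
\[ \big\|L(\phi e^{iq})-e^{iq}\big(L\phi+i\phi Lq-\phi\,\En(q)\big)\big\|_1\to0 . \]
The convergence is uniform when $q$ and $\phi$ range over linear combinations, with
bounded coefficients, of finitely many regular polynomials and juntas respectively.
\end{lemma}

\begin{proof}
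Spin $v$ flips at rate $w_v/2$, where $w_v=1-x_vm_v\in[0,2]$, and the flip changes
$q$ by $-2x_v\partial_vq$. Put $\Gamma=\sum_vw_v(\partial_vq)^2$, so that
$\E\Gamma=\En(q)$. By Taylor's formula,
\[ \big|Le^{iq}-e^{iq}(iLq-\Gamma)\big|\le C\sum_v|\partial_vq|^3\le CJ^2\max_vJ_v . \]
Only the boundedly many sites of $\phi$ contribute to $L(\phi e^{iq})-\phi
Le^{iq}-e^{iq}L\phi$, and $\phi$ is uniformly bounded. So this difference is
$O(\max_vJ_v)$. Both errors are negligible.

It remains to show that $\Var\Gamma\to0$. Flipping $u$ changes $\partial_vq$ by
$-2x_u\partial_u\partial_vq$, and it changes $w_v$ only for $v\in N_u$. Therefore
\[ |\partial_u\Gamma|\le2\Big|\sum_v(\partial_u\partial_vq)\,w_v\,\partial_vq\Big|
+C\sum_{v\in N_u}J_v^2 . \]
Squaring and summing over $u$, and using $\sum_vJ_v^2\le CJ^2$, we get
\[ |\nabla\Gamma|^2\le CJ^2\big(\|H_q\|_\op^2+\max_vJ_v^2\big). \]
This is negligible, so \eqref{eq:poincare} gives $\Var\Gamma\to0$. The convergence
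is uniform because $J$, $J_v$ and $\|H_q\|_\op$ are seminorms in $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
We first express $P_s$ through powers of $L$. Let $s_0=\frac12(\Delta+1)^{-2}$. If
$p$ has degree at most $k$, where $k\ge1$, then Lemma~\ref{lem:poly}(a) gives
\[ \frac{s_0^\ell}{\ell!}\|L^\ell p\|\le\frac{s_0^\ell}{\ell!}\,\|p\|\prod_{j<\ell}
(\Delta+1)(k+j\Delta)\le2^{-\ell}\binom{k+\ell-1}{\ell}\|p\| . \]
For a bounded polynomial $p$, put $p_s=\sum_{\ell\le D}s^\ell L^\ell p/\ell!$, and
let a dot denote $d/ds$. Then
\begin{equation}\label{eq:taylor}
\|p_s-P_sp\|+\|\dot p_s-Lp_s\|\le\eta_D\qquad(0\le s\le s_0),
\end{equation}
where $\eta_D\to0$ as $D\to\infty$, uniformly along the sequence of fields. The
time $s_0$ does not depend on the degree, which allows us to iterate.

Let $\Jun$ be the closure of the juntas. If $q$ is regular, then so is $q_s$, by
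Lemma~\ref{lem:closed}. If $\phi$ is a junta, then so is $\phi_s$. Since $P_s$ is a
contraction, \eqref{eq:taylor} shows that it preserves $\Reg$ and $\Jun$ for $s\le
s_0$. By the semigroup property it does so for all $s$.

Put $W(q)=\exp(iq+\|q\|^2/2)$. We claim that for $q\in\Reg$, $\phi\in\Jun$ and
$s\ge0$,
\begin{equation}\label{eq:mehler}
\big\|P_s(\phi\,W(q))-(P_s\phi)\,W(P_sq)\big\|_1\to0 .
\end{equation}
The map $(\phi,q)\mapsto\phi W(q)$ is Lipschitz from bounded subsets of $L^2\times
L^2$ to $L^1$, and $P_s$ contracts $L^1$. So it suffices to treat a regular $q$, a
junta $\phi$ and $s\le s_0$. Let $F_s=\phi_sW(q_s)$. Then
\[ \dot F_s=W(q_s)\big(\dot\phi_s+i\phi_s\dot q_s+\phi_s\ip{q_s}{\dot q_s}\big). \]
By Lemma~\ref{lem:chain}, $LF_s$ is the same expression with $L\phi_s,Lq_s$ in place
of $\dot\phi_s,\dot q_s$, up to an error that vanishes in $L^1$ uniformly in $s\le
s_0$. By \eqref{eq:taylor},
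\[ \lim\sup_{s\le s_0}\|\dot F_s-LF_s\|_1\le C'\eta_D , \]
where $C'$ depends on $q$ and $\phi$ but not on $D$. Now use
$F_s-P_sF_0=\int_0^sP_{s-u}(\dot F_u-LF_u)\,du$ and let $D\to\infty$. This proves
\eqref{eq:mehler}.

Take expectations in \eqref{eq:mehler}, pass to the limit along the ultrafilter, and
then let $s\to\infty$. Since $\lambda\ge1/\kappa$, the quantities $\lim\|P_sq\|$ and
$\lim\|P_s\phi-\E\phi\|$ tend to zero. Therefore
\begin{equation}\label{eq:static}
\lim\E[\phi\,W(q)]=\lim\E\phi\qquad(q\in\Reg,\ \phi\in\Jun).
\end{equation}

Finally, let $\phi,\phi'$ be juntas and let $q,q'\in\Reg$. Then $\phi
P_t\phi'\in\Jun$ and $q+P_tq'\in\Reg$. Applying \eqref{eq:mehler} and then
\eqref{eq:static}, we get
\begin{align*}
\lim\E\big[\phi(X^0)\phi'(X^t)\,e^{iq(X^0)+iq'(X^t)}\big]
&=\lim e^{(\|P_tq'\|^2-\|q'\|^2)/2}\;\E\big[\phi\,(P_t\phi')\,e^{i(q+P_tq')}\big]\\
&=\lim\ip{\phi}{P_t\phi'}\;e^{-(\|q\|^2+2\ip{q}{P_tq'}+\|q'\|^2)/2}.
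\end{align*}
Let $\phi,\phi'$ be indicators of assignments to $Z,Z'$, and let $q,q'$ be linear
combinations of $\bq,\bq'$. The identity says that, given $(Y,Y')$, the vector
$(G,G')$ has the stated Gaussian characteristic function.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
If the lemma fails, there is a sequence of fields with a function $f$ and a junta
$\phi$ such that $\max_v\Inf_v(f)\to0$ and $|\Cov(f,\phi)|>1/K$. For every junta
$\psi$, the sum defining $\En(f,\psi)$ has boundedly many nonzero terms, so
$\ip{f}{L\psi}\to0$. By \eqref{eq:taylor}, $\lim\ip{f}{P_s\psi}=\lim\ip{f}{\psi}$
for $s\le s_0$. This extends to $\psi\in\Jun$ by continuity, and then to all $s$
because $P_s\Jun\subseteq\Jun$. Taking $\psi=\phi$ and letting $s\to\infty$ gives
$\lim\Cov(f,\phi)=0$, which is a contradiction.
\end{proof}

\end{document}
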